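\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}

\title{Locating abrupt changes of long-range dependence or self-similarity
with wavelets: a short proof of the sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardet and Kammoun estimate the instants at which the long memory or
self-similarity exponent of a Gaussian process jumps, by minimizing the
residuals of wavelet log-log regressions. Their main theorem bounds the error
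by $\eps_N^2=a_N^{1+2\Delta}/N$, where $N$ is the sample size, $a_N$ the scale
and $\Delta$ the range of the exponents. This statement is false: a piecewise
fractional Gaussian noise contradicts it. Under the same assumptions we prove
the bound $\eps_N$, by a short argument resting on H\"older's inequality and
one maximal inequality, and we show that this bound cannot be improved. The
announced rate is then recovered, with no further assumption, by adding one
least squares step to the estimator.

\medskip\noindent\textbf{R\'esum\'e.}
\textbf{Localisation par ondelettes de ruptures de longue m\'emoire ou
d'autosimilarit\'e~: une preuve courte de la vitesse exacte.}
La vitesse $\eps_N^2$ annonc\'ee par Bardet et Kammoun pour leur estimateur des
instants de rupture est inexacte. Sous leurs hypoth\`eses, nous obtenons
simplement la vitesse $\eps_N$ et montrons qu'elle ne peut \^etre
am\'elior\'ee. Une \'etape suppl\'ementaire de moindres carr\'es permet de
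retrouver la vitesse annonc\'ee.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

On sait localiser par minimisation d'un contraste les ruptures d'une moyenne ou
d'une r\'egression (voir \cite{bai}, \cite{bp}, \cite{lm}) et celles d'un
spectre (voir \cite{ll}). On sait aussi lire un exposant d'autosimilarit\'e sur
la variance des coefficients d'ondelettes (voir \cite{flandrin}). Bardet et
Kammoun ont r\'euni ces deux id\'ees dans \cite{bk1} et \cite{bk2}. Un
contraste de Whittle local a ensuite \'et\'e \'etudi\'e dans \cite{bg}.

Nous reprenons le th\'eor\`eme principal de \cite{bk1}. Notre argument est le
suivant~: un segment qui chevauche une rupture m\'elange deux lois de
puissance, et l'in\'egalit\'e de H\"older tient ce m\'elange \`a distance de
toute loi de puissance. On en d\'eduit d'un seul coup la convergence et la
vitesse $\eps_N$ (Theorem~\ref{upper}). Celle-ci est exacte
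(Theorem~\ref{lower}), et l'\'enonc\'e de \cite{bk1} est donc faux~; la
section~\ref{appli} en donne un contre-exemple explicite. La vitesse annonc\'ee
est atteinte par un estimateur corrig\'e (Theorem~\ref{refined}). Toutes les
preuves figurent dans la section~\ref{proofs}.

\section{Assumptions and main results}

We keep the framework of \cite{bk1}. For each $N$, the observation is a
Gaussian vector $(X_0,\dots,X_N)$. Fix a wavelet $\psi:\Real\to\Real$, scales
$a_N\ge a_{\min}>0$, and ratios $0<r_1<\dots<r_\ell$ with $\ell\ge3$. Writing
$[\,\cdot\,]$ for the integer part, put, for integers $0\le k<k'\le N$,
\[
e_X(a,b):=\frac1{\sqrt a}\sum_{p=1}^N\psi\Big(\frac{p-b}a\Big)X_p,
\qquad
S_k^{k'}(a):=\frac a{k'-k}\sum_{p=[k/a]}^{[k'/a]-1}e_X^2(a,ap).
\]
The number $m\ge1$ of changes is known. The unknown parameters are
\begin{itemize}
\item the instants $0=\tau_0^*<\tau_1^*<\dots<\tau_{m+1}^*=1$, which define
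$k_j^*:=[N\tau_j^*]$ and the zones $I_j:=[k_j^*,k_{j+1}^*]$;
\item the exponents $\alpha_j^*\in[\amin,\amax]$ and the constants
$\beta_j^*>0$, for $0\le j\le m$.
\end{itemize}
The interval $[\amin,\amax]$ is called $[a,a']$ in \cite{bk1}. It is assumed
that, for each $j$ and for $[k,k']\subset I_j$,
\begin{equation}\label{clt}
\sqrt{\frac{k'-k}{a_N}}
\Big(\log S_k^{k'}(r_ia_N)-\log\beta_j^*-\alpha_j^*\log(r_ia_N)\Big)_{1\le i\le\ell}
\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\Gamma^{(j)})
\end{equation}
as $N$ and $(k'-k)/a_N$ jointly tend to infinity, and that
\begin{equation}\label{eps}
\eps_N:=\big(a_N^{1+2\Delta}/N\big)^{1/2}\longrightarrow0,
\qquad\text{where }\Delta:=\amax-\amin .
\end{equation}
\textbf{Assumption C:} $\alpha_{j-1}^*\ne\alpha_j^*$ for $1\le j\le m$.

\medskip
The estimator $(\widehat\alpha_j,\widehat\beta_j,\widehat k_j)_j$ is any
minimizer of the contrast
\[
U_N:=\sum_{j=0}^m\sum_{i=1}^\ell
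\Big(\log S_{k_j}^{k_{j+1}}(r_ia_N)-\log\beta_j-\alpha_j\log(r_ia_N)\Big)^2
\]
over $\alpha_j\in A\subset\Real$, $\beta_j\in B\subset(0,\infty)$ and integers
$0=k_0<\dots<k_{m+1}=N$ with $(k_1,\dots,k_m)\in K_m(N)$. We set $U_N=+\infty$
if one of the variances vanishes. Let $\widehat\tau_j:=\widehat k_j/N$.

\begin{remark}
The sets $A$, $B$, $K_m(N)$ are left unspecified in \cite{bk1}. We only require
them to contain the true values. The limit \eqref{clt} is written there with
$k'-k\to\infty$. For bounded scales this is the same condition. For unbounded
scales it has to be weakened as above, since the sum defining $S_k^{k'}$ could
otherwise be empty. The further conditions of \cite{bk1}, on $\Esp e_X^2$ and
on the continuity and positivity of $\Gamma^{(j)}$, are not needed for
Theorems~\ref{upper} and~\ref{refined}.
\end{remark}

Under these assumptions, Theorem~1.1 of \cite{bk1}, which is the discrete time
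case of Theorem~2.1 of \cite{bk2}, asserts that
\begin{equation}\label{claim}
v_N\,\eps_N^2\to0\quad\Longrightarrow\quad
\Prob\Big(v_N\max_{1\le j\le m}|\widehat\tau_j-\tau_j^*|\ge\eta\Big)\to0
\quad\text{for all }\eta>0 .
\end{equation}
This assertion is false (Corollary~\ref{fgn}), so we cannot prove it as it is
printed. It becomes true when $\eps_N^2$ is replaced by $\eps_N$.

\begin{theorem}\label{upper}
Under \eqref{clt}, \eqref{eps} and Assumption C,
\[
\max_{1\le j\le m}|\widehat\tau_j-\tau_j^*|=O_\Prob(\eps_N).
\]
Equivalently, the conclusion of \eqref{claim} holds for every positive sequence
$(v_N)$ with $v_N\eps_N\to0$.
\end{theorem}

\begin{remark}
The proof examines, for each change, only the estimated segment that contains
it. That reduction is standard in change-point theory (see \cite{bp},
\cite{lm}). The simplification lies in Lemma~\ref{holder}, which treats all
mixtures of zones at once through one superadditive function. As a result there
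is no preliminary consistency step and no discussion of cases. Nor do we need a
minimal segment length, compactness of $A$ and $B$, or any information on the
dependence between zones. We use nothing from the proof given in \cite{bk2},
and we do not try to locate its faulty step.
\end{remark}

No faster rate holds for this estimator.

\begin{theorem}\label{lower}
Assume \eqref{clt} and \eqref{eps} with $m=1$ and
$\amin=\alpha_0^*<\alpha_1^*=\amax$. Suppose that the left sides of \eqref{clt}
for $[k,k']=I_0$ and $[k,k']=I_1$ converge jointly to independent Gaussian
vectors with invertible covariances. Suppose also that $A$ and $B$ are
neighbourhoods of the true values, and that $K_1(N)$ contains all integers $k$
with $k/N$ in a fixed neighbourhood of $\tau_1^*$. Then
\[
\liminf_{N\to\infty}\Prob\big(|\widehat\tau_1-\tau_1^*|>M\eps_N\big)>0
\quad\text{for every }M>0 .
\]
In particular, \eqref{claim} fails for $v_N=1/\eps_N$.
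\end{theorem}

\begin{remark}
The square root has a simple origin. Moving the break by $N\delta$ into the
zone with the smaller exponent shifts the residuals by about
$\delta a_N^{-\Delta}$. These residuals already carry a noise of size
$\sqrt{a_N/N}$, and the minimizer uses the shift to cancel part of that noise.
The two sizes match at $\delta=\eps_N$. A square root rate also appears in the
upper bound of \cite{bg} for a local Whittle contrast.
\end{remark}

The rate \eqref{claim} can nevertheless be reached by correcting the estimator.
Define
\[
T_k^{k'}:=\big((k'-k)\,S_k^{k'}(r_ia_N)\big)_{1\le i\le\ell},\qquad T_k^k:=0 .
\]
Let $s_j:=[(2\widehat k_j+\widehat k_{j+1})/3]$ and
$s_j':=[(\widehat k_j+2\widehat k_{j+1})/3]$ delimit the middle third of the
$j$th estimated segment, and put
$\widehat\mu_j:=T_{s_j}^{s_j'}/(s_j'-s_j)$, with $0/0=0$. For $1\le j\le m$,
let $\check k_j$ minimize
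\[
\Phi_j(k):=\Big\langle\widehat\mu_j-\widehat\mu_{j-1},\;
T_0^k-\frac k2\big(\widehat\mu_{j-1}+\widehat\mu_j\big)\Big\rangle
\]
over the integers $k\in[s_{j-1}',s_j]$, and let $\check\tau_j:=\check k_j/N$.

\begin{theorem}\label{refined}
Under the assumptions of Theorem~\ref{upper},
$\max_j|\check\tau_j-\tau_j^*|=O_\Prob(a_N/N)$. Since $a_N/N=O(\eps_N^2)$,
assertion \eqref{claim} is true with $\check\tau_j$ in place of
$\widehat\tau_j$.
\end{theorem}

\begin{remark}
Here $\Phi_j$ is the least squares criterion for a shift in mean, studied in
\cite{bai}. Using such a criterion locally to improve a first estimator is a
known device; see for instance \cite[Section S.8]{zjs}.
\end{remark}

\section{Applications}\label{appli}

\subsection{A counterexample among piecewise long memory Gaussian processes}

Let $Y_0$ and $Y_1$ be independent standard fractional Brownian motions with
indices $H_0<H_1$. Fix $\tau_1^*\in(0,1)$ and consider the piecewise fractional
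Gaussian noise
\[
X_p:=Y_0(p)-Y_0(p-1)\ \text{ if }p\le k_1^*,\qquad
X_p:=Y_1(p)-Y_1(p-1)\ \text{ if }p>k_1^* .
\]
Take the Haar wavelet $\psi=\mathbf 1_{(0,1/2]}-\mathbf 1_{(1/2,1]}$ and
$(r_1,r_2,r_3)=(1,2,4)$. Take $A=\Real$, $B=(0,\infty)$ and
$K_1(N)=\{1,\dots,N-1\}$, or any other sets allowed in Theorem~\ref{lower}.

\begin{corollary}\label{fgn}
There is $H^\circ>1/2$ with the following property. If
$1/2<H_0<H_1<H^\circ$ and the $a_N$ are even integers with
$a_N^{1+4(H_1-H_0)}/N\to0$, then the assumptions of Theorem~\ref{lower} hold
with $\alpha_j^*=2H_j-1$ and $\beta_j^*=4^{1-H_j}-1$. Hence \eqref{claim} is
false.
\end{corollary}

Both bounded and diverging scales are covered. For $a_N=2$, say, and whatever
the interval $[\amin,\amax]$, assertion \eqref{claim} allows every $v_N=o(N)$,
whereas its conclusion already fails for $v_N=\sqrt N$.

\subsection{Polynomial scales}

The rates for $\widehat\tau_j$ in the two corollaries of \cite{bk1} are
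instances of \eqref{claim}, and so they lose their justification. If
$a_N=N^\gamma$ with $0\le\gamma<1/(1+2\Delta)$, and if \eqref{clt} and
Assumption C hold, then Theorems~\ref{upper} and~\ref{refined} give
\[
\widehat\tau_j-\tau_j^*=O_\Prob\big(N^{-(1-\gamma(1+2\Delta))/2}\big),
\qquad
\check\tau_j-\tau_j^*=O_\Prob\big(N^{-(1-\gamma)}\big).
\]

\section{Proofs}\label{proofs}

The norm $\|\cdot\|$ is Euclidean. Logarithms and quotients of vectors are
taken coordinatewise. The positive constants $c$, $C$ depend neither on $N$ nor
on the intervals considered, whose ends are always integers. A \emph{power law}
is a vector $(b\,r_i^\alpha)_{1\le i\le\ell}$ with $b>0$ and $\alpha\in\Real$.
Set
\[
n:=N/a_N,\qquad w_j:=\big(\beta_j^*r_i^{\alpha_j^*}\big)_{1\le i\le\ell},
\qquad \mu_j:=a_N^{\alpha_j^*}w_j .
\]
Since $a_N\ge a_{\min}$, we have $n\to\infty$ and
$c\,a_N^{\amin}\le a_N^{\alpha_j^*}\le Ca_N^{\amax}$. The coordinates of
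$T_k^{k'}$ are nonnegative quadratic forms in $X$, and
$T_k^{k'}+T_{k'}^{k''}=T_k^{k''}$.

\subsection{Two lemmas}

\begin{lemma}\label{holder}
Under Assumption C there is $c>0$ such that, for all $t_0,\dots,t_m\ge0$, every
power law $x$ and every $1\le j\le m$,
\[
\Big\|\sum_{q=0}^mt_qw_q-x\Big\|\ge c\,\min(t_{j-1},t_j).
\]
\end{lemma}

\begin{proof}
Put $y:=\sum_qt_qw_q$ and $t:=\min(t_{j-1},t_j)$. We may assume $t>0$. Choose
$\theta\in(0,1)$ with $r_2=r_1^\theta r_3^{1-\theta}$, and let
\[
F(z):=z_1^\theta z_3^{1-\theta}-z_2,\qquad z\in[0,\infty)^\ell .
\]
This function is homogeneous of degree one and vanishes on power laws.
H\"older's inequality gives $F(z+z')\ge F(z)+F(z')$, strictly if $z,z'$ are
positive and $z_1/z_3\ne z_1'/z_3'$. Hence
\[
F(y)\ge t\,F(w_{j-1}+w_j),\qquad\text{and}\quad F(w_{j-1}+w_j)>0
\ \text{ by Assumption C.}
\]
Now let $\rho:=\|y-x\|$ and $y_*:=\min(y_1,y_3)$. Then
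$x_i\ge(1-\rho/y_*)y_i$ for $i=1,3$, so
\[
y_2+\rho\ge x_2=x_1^\theta x_3^{1-\theta}\ge(1-\rho/y_*)\,y_1^\theta y_3^{1-\theta},
\]
the last inequality being trivial if $\rho\ge y_*$. The ratio $y_1/y_3$ lies
between the extreme values of $(r_1/r_3)^{\alpha_q^*}$. Thus
$y_1^\theta y_3^{1-\theta}\le Cy_*$, and $F(y)\le(1+C)\rho$.
\end{proof}

The second lemma makes \eqref{clt} uniform. Its ingredients are classical. One
is the dyadic argument for maxima of partial sums (see \cite{moricz}). The
other is hypercontractivity (see \cite[Chapter 5]{janson}): a polynomial $Q$ of
degree at most $2$ in a Gaussian vector satisfies
$\Esp Q^4\le81(\Esp Q^2)^2$. By the Paley--Zygmund inequality, such a
polynomial also satisfies $\Prob(Q^2\ge\frac12\Esp Q^2)\ge1/324$.

\begin{lemma}\label{max}
Under \eqref{clt} there are $L$ and $C$ such that, for $N\ge L$ and every
interval $[s,s']\subset I_j$ of length $d\ge La_N$,
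\[
\Esp\max_{s\le k\le k'\le s'}\big\|T_k^{k'}-(k'-k)\mu_j\big\|
\le C\,a_N^{\alpha_j^*}\sqrt{a_Nd}\,.
\]
\end{lemma}

\begin{proof}
Fix $j$ and $i$. Let $w$ and $Q_k^{k'}$ be the $i$th coordinates of $w_j$ and
of $a_N^{-\alpha_j^*}T_k^{k'}-(k'-k)w_j$. By \eqref{clt} and the delta method,
$Q_k^{k'}/\sqrt{a_N(k'-k)}$ converges in law. So there are $M$ and $L$ such
that it exceeds $M$ in modulus with probability less than $1/324$, whenever
$N\ge L$ and $k'-k\ge La_N$. For such intervals, the two inequalities recalled
above give $\Esp(Q_k^{k'})^2\le2M^2a_N(k'-k)$ and then
\begin{equation}\label{four}
\Esp(Q_k^{k'})^4\le C\,a_N^2(k'-k)^2 .
\end{equation}

Let $h:=\lceil La_N\rceil\le d$, and let $g_0$ be the largest integer with
$2^{-g_0}d\ge h$. For $0\le g\le g_0$, the points $s+[q2^{-g}d]$,
$0\le q\le2^g$, cut $[s,s']$ into $2^g$ cells of lengths between $h$ and
$2^{1-g}d$. These partitions are nested. Let $W_g$ be the maximum of $|Q|$ over
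the cells of generation $g$, and let $W:=\sum_gW_g$. Bounding $W_g^4$ by the
sum over the cells and using \eqref{four}, we get
\[
\Esp W_g\le C\,2^{-g/4}\sqrt{a_Nd},\qquad\text{hence}\qquad
\Esp W\le C\sqrt{a_Nd}\,.
\]
If $t$ is an end of a cell, then $[s,t]$ is made of at most one cell from each
generation, so $|Q_s^t|\le W$. Any $k\in[s,s']$ lies in a cell $[t,t']$ of
generation $g_0$, of length at most $4h$. Since $T$ is nonnegative,
\[
Q_s^t-4hw\le Q_s^k\le Q_s^{t'}+4hw .
\]
Therefore $|Q_k^{k'}|\le2W+8hw$ for all $s\le k\le k'\le s'$. Finally
$h\le\sqrt{hd}\le C\sqrt{a_Nd}$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\sigma_N:=a_N^{\amax}\sqrt{a_NN}$ and
$y_k^{k'}:=\sum_q\big|[k,k']\cap I_q\big|\,\mu_q$, where $|\cdot|$ denotes
length. Applying Lemma~\ref{max} to the $m+1$ zones gives
\begin{equation}\label{unif}
\max_{0\le k\le k'\le N}\big\|T_k^{k'}-y_k^{k'}\big\|=O_\Prob(\sigma_N),
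\qquad\text{and so}\quad\|T_0^N\|=O_\Prob\big(Na_N^{\amax}\big).
\end{equation}
By \eqref{clt}, the contrast at the true parameters is $O_\Prob(1/n)$. The same
is then true of its minimum $\widehat U$.

Fix $1\le j\le m$. Let $[k,k']=[\widehat k_q,\widehat k_{q+1}]$ be an estimated
segment containing $k_j^*$, and let
$x:=\big((k'-k)\widehat\beta_q(r_ia_N)^{\widehat\alpha_q}\big)_i$ be the power
law fitted on it. Each coordinate of $\log x-\log T_k^{k'}$ has modulus at most
$\widehat U^{1/2}$. Hence
\[
\big\|x-T_k^{k'}\big\|\le\big(\exp(\widehat U^{1/2})-1\big)\,\|T_0^N\|
=O_\Prob(\sigma_N),
\]
and $\|x-y_k^{k'}\|=O_\Prob(\sigma_N)$ by \eqref{unif}.

Let $\delta_j$ be the distance from $k_j^*$ to
$\{\widehat k_0,\dots,\widehat k_{m+1}\}$, and let
$\lambda:=\min_q|I_q|$, which is of order $N$. The segment $[k,k']$ covers a
length at least $\min(\delta_j,\lambda)$ of both $I_{j-1}$ and $I_j$. By
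Lemma~\ref{holder},
\[
\min(\delta_j,\lambda)\le C\,a_N^{-\amin}\,\big\|x-y_k^{k'}\big\|
=O_\Prob\big(a_N^{\Delta}\sqrt{a_NN}\big)=O_\Prob(N\eps_N).
\]
As $\eps_N\to0$, with probability tending to $1$ we have $\delta_j<\lambda/2$
for every $j$. The $m$ intervals $(k_j^*-\lambda/2,k_j^*+\lambda/2)$ are
disjoint and avoid $0$ and $N$. On that event each of them contains one of the
$m$ points $\widehat k_1<\dots<\widehat k_m$, so the $j$th contains
$\widehat k_j$ and no other. Thus
$|\widehat k_j-k_j^*|=\delta_j=O_\Prob(N\eps_N)$. Since
$|k_j^*/N-\tau_j^*|\le1/N=O(\eps_N)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{lower}}

Write $\tau=\tau_1^*$ and $k^*=k_1^*$. Let $\Pi$ be the orthogonal projection
whose kernel is spanned by $(1)_i$ and $(\log r_i)_i$. It annihilates the
logarithm of every power law. For a given break $k$, the minimum of $U_N$ over
unconstrained $\alpha_j,\beta_j$ is
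\[
G_N(k):=\|\Pi\log T_0^k\|^2+\|\Pi\log T_k^N\|^2 .
\]
Define $R_0$ and $R_1$ by
\[
T_0^{k^*}=a_N^{\alpha_0^*}\big(k^*w_0+\sqrt{a_NN}\,R_0\big),\qquad
T_{k^*}^N=a_N^{\alpha_1^*}\big((N-k^*)w_1+\sqrt{a_NN}\,R_1\big).
\]
By the delta method, $(R_0,R_1)$ converges in law to a pair of independent
nondegenerate Gaussian vectors.

Put $t_0:=M+4$, $t=t(k):=(k^*-k)/(N\eps_N)$ and $t^+:=\max(t,0)$. Apply
Lemma~\ref{max} to the two intervals of length $\lceil t_0N\eps_N\rceil$
adjacent to $k^*$. This is allowed because $\eps_N\to0$ and
$N\eps_N/a_N=a_N^\Delta\sqrt n\to\infty$. The error in zone $j$ is
$o_\Prob\big(a_N^{\alpha_j^*}\sqrt{a_NN}\big)$. Moreover
$a_N^{\alpha_0^*}=O\big(a_N^{\alpha_1^*}\big)$ and
$N\eps_N\mu_0=a_N^{\alpha_1^*}\sqrt{a_NN}\,w_0$. So, uniformly in $k$,
\begin{align*}
T_0^k&=a_N^{\alpha_0^*}\Big(kw_0+\sqrt{a_NN}\,\big(R_0+o_\Prob(1)\big)\Big)
&&\text{for }0\le t\le t_0,\\
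T_k^N&=a_N^{\alpha_1^*}\Big(\big(N-\max(k,k^*)\big)w_1
+\sqrt{a_NN}\,\big(R_1+t^+w_0+o_\Prob(1)\big)\Big)
&&\text{for }|t|\le t_0 .
\end{align*}
Factor out the leading power laws and expand the logarithms. On the same
ranges, uniformly,
\[
\sqrt n\,\Pi\log T_0^k=\xi_0+o_\Prob(1),\qquad
\sqrt n\,\Pi\log T_k^N=\xi_1+t^+u+o_\Prob(1),
\]
where
\[
\xi_0:=\frac{\Pi(R_0/w_0)}{\tau},\qquad
\xi_1:=\frac{\Pi(R_1/w_1)}{1-\tau},\qquad
u:=\frac{\Pi(w_0/w_1)}{1-\tau}.
\]
The $i$th coordinate of $w_0/w_1$ is a strictly convex function of $\log r_i$,
and $\ell\ge3$. Hence $u\ne0$. The limit laws of $\xi_0$ and $\xi_1$ are
independent and have full support in the range of $\Pi$. Therefore the event
\[
E_N:=\big\{\|\xi_0\|<\|u\|,\ \ \|\xi_1+t_0u\|<\|u\|\big\}
\]
satisfies $\liminf\Prob(E_N)>0$.

Let $k^\circ:=k^*-[t_0N\eps_N]$, so that $t(k^\circ)\to t_0$. On $E_N$ we have
$\|\xi_1+t^+u\|\ge2\|u\|$ whenever $|t|\le M+1$, and so
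\[
nG_N(k^\circ)\le2\|u\|^2+o_\Prob(1),\qquad
\min_{|t(k)|\le M+1}nG_N(k)\ge4\|u\|^2-o_\Prob(1).
\]
The expansions above also show that the regression coefficients at $k^\circ$
differ from the true values by
$O_\Prob\big(\eps_N+n^{-1/2}(1+|\log a_N|)\big)=O_\Prob(\eps_N)$. With
probability tending to $1$ they are thus admissible, as is $k^\circ$, and then
$G_N(\widehat k_1)\le\widehat U\le G_N(k^\circ)$. So on $E_N$, outside an event
of vanishing probability, $|\widehat k_1-k^*|>(M+1)N\eps_N$. Since
$N\eps_N\to\infty$, this implies $|\widehat\tau_1-\tau|>M\eps_N$ for large $N$.
\qed

\subsection{Proof of Theorem \ref{refined}}

Fix $j$. Put $k^*:=k_j^*$, $D:=\mu_j-\mu_{j-1}$ and
$\kappa_N:=\max\big(a_N^{\alpha_{j-1}^*},a_N^{\alpha_j^*}\big)$. By
Assumption C, $w_{j-1}$ and $w_j$ are linearly independent, so
$c\kappa_N\le\|D\|\le C\kappa_N$. By Theorem~\ref{upper}, with probability
tending to $1$, each $[s_q,s_q']$ lies in the interior of $I_q$ and has length
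at least $cN$. On that event the search interval $[s_{j-1}',s_j]$ contains
$k^*$ and lies in $I_{j-1}\cup I_j$. Lemma~\ref{max}, applied to the whole
zones, also gives $\widehat\mu_q=\mu_q+o_\Prob(\kappa_N)$ for $q=j-1,j$.

Let $h=h_N$ be integers with $h/a_N\to\infty$. Group the points $k\in I_j$
according to $2^gh\le k-k^*<2^{g+1}h$, and apply Lemma~\ref{max} to
$[k^*,k^*+2^{g+1}h]\cap I_j$. This yields
\[
\Esp\max_{k\in I_j,\ k\ge k^*+h}\Big\|\frac{T_{k^*}^k}{k-k^*}-\mu_j\Big\|
\le C\kappa_N\sum_{g\ge0}\frac{\sqrt{a_N2^{g+1}h}}{2^gh}=o(\kappa_N).
\]
The same bound holds in $I_{j-1}$, for $T_k^{k^*}/(k^*-k)-\mu_{j-1}$.
Consequently, uniformly over the $k$ of the search interval with
$|k-k^*|\ge h$,
\[
\frac{\Phi_j(k)-\Phi_j(k^*)}{|k-k^*|}
=\Big\langle D+o_\Prob(\kappa_N),\ \tfrac12D+o_\Prob(\kappa_N)\Big\rangle
=\big(\tfrac12+o_\Prob(1)\big)\|D\|^2 .
\]
Hence $\Prob(|\check k_j-k^*|\ge h_N)\to0$. As this holds whenever
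$h_N/a_N\to\infty$, we have $\check k_j-k^*=O_\Prob(a_N)$. \qed

\subsection{Proof of Corollary \ref{fgn}}

We use the following case of the Breuer--Major theorem for vectors
\cite[Theorem 4]{arcones}. Let $(V_q)$ be a centered stationary Gaussian
sequence of vectors whose covariances and cross-covariances are square
summable. Let $f$ be an even polynomial with $\Esp f(V_0)=0$. Then
$\nu^{-1/2}\sum_{q=1}^{\nu}f(V_q)$ converges in law to a centered Gaussian
variable with variance $\sum_{q\in\mathbb Z}\Esp f(V_0)f(V_q)$. By the
Cram\'er--Wold device, the same holds for a vector-valued $f$.

If $a$ is even and $[ap,ap+a]\subset I_j$, then
\[
e_X(a,ap)=a^{-1/2}\big(2Y_j(ap+a/2)-Y_j(ap)-Y_j(ap+a)\big),
\]
whose variance is exactly $(4^{1-H_j}-1)a^{2H_j-1}=\beta_j^*a^{\alpha_j^*}$.
Each block $[4a_Nq,4a_N(q+1)]$ carries $4+2+1$ such second differences of
$Y_j$, at the scales $a_N$, $2a_N$, $4a_N$. Divide them by their standard
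deviations to form $V_q\in\Real^7$. By self-similarity, $(V_q)$ is a stationary
Gaussian sequence whose law depends only on $H=H_j$. Its covariances are fourth
order differences of $|x|^{2H}$. They are therefore continuous in $H$, and at
lag $q$ they are $O\big((1+|q|)^{2H-4}\big)$, uniformly in $H\in[1/2,3/4]$.

Let $f_i(V)$ be the average of the squares of the $4/r_i$ coordinates of $V$ at
scale $r_ia_N$, minus $1$. The theorem quoted above applies to
$f=(f_1,f_2,f_3)$. The limit covariance $\Sigma(H)$ is continuous in $H$ by
dominated convergence. For $H=1/2$, orthogonality of the Haar functions makes
all the coordinates of all the $V_q$ independent, so
$\Sigma(1/2)=\operatorname{diag}(r_i/2)$. Hence $\Sigma(H)$ is positive
definite on some interval $[1/2,H^\circ]$ with $H^\circ>1/2$.

Now let $[k,k']\subset I_j$ contain $\nu$ complete blocks, so that
$k'-k=4a_N\nu+O(a_N)$. The sum defining $S_k^{k'}(r_ia_N)$ involves the
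coefficients of these blocks and a bounded number of others. Each of the others
has variance $O\big(a_N^{\alpha_j^*}\big)$. This is clear unless it straddles
$k_1^*$, which can happen only for $j=1$. In that case it equals $a^{-1/2}$
times a signed sum of at most three increments of $Y_0$ or $Y_1$ over lengths
at most $a=r_ia_N$, and the bound follows from $H_0<H_1$. Therefore
\[
\frac{S_k^{k'}(r_ia_N)}{\beta_j^*(r_ia_N)^{\alpha_j^*}}
=1+\frac1\nu\sum_qf_i(V_q)+O_\Prob(1/\nu),
\]
where the sum runs over the complete blocks. Taking logarithms gives
\eqref{clt} with $\Gamma^{(j)}=4\Sigma(H_j)$. The main terms for $j=0$ and
$j=1$ are functions of $Y_0$ and $Y_1$ respectively, so their limits are
independent. Condition \eqref{eps} is the assumption made on $a_N$, and
Theorem~\ref{lower} applies.

The remaining conditions of \cite{bk1} hold too. The power law for
$\Esp e_X^2$ is exact inside each zone, and $\Sigma$ extends by constants
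outside $[1/2,H^\circ]$ to a continuous positive definite function. \qed

\end{document}
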